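# The Simplex Method for Markov Decision Processes with Sparse Stochasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplex method with Dantzig's rule improves a policy by switching the state with the largest Bellman error. It is strongly polynomial on deterministic Markov decision processes (MDPs), whatever the discount factor, and it can take exponential time on general MDPs. We determine how many stochastic actions separate these behaviors in discounted MDPs. With one stochastic action, having any number of outcomes, the method remains strongly polynomial. With two, it can take $2^{\Omega(n)}$ pivots on $n$ states. Bounding the total number of stochastic transitions does not give a polynomial bound either. With eight stochastic actions of at most four outcomes each, with or without discounting, the method can take $2^{\Omega(n)}$ pivots, and deciding whether it ever selects a given action is PSPACE-complete. The lower bounds use specified initial policies and exponentially small probabilities. Their discount factors are one or exponentially close to one.

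In a deterministic planning problem, greedy policy improvement is efficient. Ye [10] showed that Dantzig's rule is strongly polynomial on all MDPs with a fixed discount factor. Post and Ye [8] removed the dependence on the discount for deterministic MDPs, and Hansen, Kaplan and Zwick [5] improved their bound.

Uncertain outcomes change this picture. Exponential lower bounds for single-state policy improvement go back to Melekopoglou and Condon [7]; see also [2]. Following work of Disser and Skutella [3] on network flows, Fearnley and Savani [4] proved that predicting Dantzig's rule on an MDP is PSPACE-complete. These MDP constructions use a number of stochastic actions that grows with the instance. Some other rules are slow without any uncertainty: Zhong and Ye [11] show this for Howard's policy iteration.

Many planning problems lie between the two extremes. Likhachev, Gordon and Thrun [6] studied MDPs with *sparse stochasticity*, in which a few uncertain actions are joined by long deterministic paths. Their planner compresses these paths and applies stochastic planning only to what remains. Their work suggests a basic question. Does a method that is provably fast on deterministic problems stay fast when a few actions become uncertain?

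For Dantzig's rule one might expect that it does. When the number of stochastic transitions is fixed and there is no discounting, the compressed MDP has a bounded number of policies, and the rest is a shortest path problem. We show that this expectation is wrong. The polynomial guarantee of Post and Ye survives one stochastic action and fails with two. With a constant number of stochastic transitions, the deterministic part of the MDP can carry out an arbitrary polynomial-space computation.

## 1 The Planning Problem

An MDP has $n\ge2$ ordinary states, $m$ actions, a goal state of value zero, and a discount factor $0<\gamma\le1$. Action $a$ belongs to a state $s(a)$. It has a cost $c(a)$ and an outcome distribution $P_a$, and it is *stochastic* if it has more than one possible outcome.

A policy $\pi$ chooses one action at each ordinary state, and $v^\pi$ denotes its expected discounted cost. The policy is *proper* if it reaches the goal with probability one from every state. When $\gamma=1$ we require positive costs and a proper initial policy. This is the stochastic shortest path problem considered in [6].

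The *gain* of an action under $\pi$ is

$$\Delta(a)=v^\pi(s(a))-c(a)-\gamma P_av^\pi .$$

The actions of $\pi$ have gain zero, and the largest gain at a state is its Bellman error.

## 2 The Algorithm

### 2.1 Improving a Policy One State at a Time

On the usual linear program for an MDP, Dantzig's rule is the following procedure.

```
01 while some action has positive gain under π
02     select an action a of largest gain;
03     set π(s(a)) = a and recompute the values of π;
```

Each iteration is a *pivot*. We use three standard properties.

**Property 1.** A pivot never increases the value of any state. When $\gamma=1$ and costs are positive, it preserves properness.

**Property 2.** Let $f$ be a function on states that vanishes at the goal. Replacing $c(a)$ by $c(a)+\gamma P_af-f(s(a))$ leaves all gains unchanged. We may therefore design examples with signed costs and make the costs positive afterwards.

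**Property 3.** Suppose the data are rational functions of bounded degree in a parameter $\varepsilon$. By Cramer's rule, the difference of two gains under any policy is a ratio of integer polynomials of polynomial degree and bit length. By Cauchy's root bound, its sign is constant on $0<\varepsilon\le2^{-p}$, where $p$ is polynomial in the input size. So "sufficiently small" parameters need only polynomially many bits. Taking $\varepsilon=1-\gamma$, all strict comparisons between gains of proper policies at $\gamma=1$ persist at $\gamma=1-2^{-p}$.

### 2.2 Theoretical Properties of the Algorithm

The first theorem allows arbitrary probabilities and any discount factor.

**Theorem 1** *If an MDP has at most one stochastic action, Dantzig's rule makes $O(m^3n^{13}\log^3n)$ pivots.*

We have not optimized the polynomial. The next theorem shows that the number one is best possible.

**Theorem 2** *For every $r$ there is a discounted MDP with $O(r)$ states, at most two actions per state, and exactly two stochastic actions, on which Dantzig's rule makes at least $2^r-1$ pivots from a specified initial policy.*

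The two stochastic actions in Theorem 2 have $\Theta(r)$ outcomes. The last theorem needs only 24 stochastic transitions in all.

**Theorem 3** *Consider MDPs with eight stochastic actions, each having at most four outcomes. The following hold both for $\gamma=1$ and for discounted MDPs in which $\gamma$ is part of the input.*

> *(a) For every $r$ there is such an MDP with $O(r)$ states and actions on which Dantzig's rule makes at least $2^r$ pivots from a specified initial policy.*
>
> *(b) Given such an MDP, an initial policy and an action, it is PSPACE-complete to decide whether Dantzig's rule, with ties broken by least index, ever selects that action.*

All the examples have positive costs and can be constructed in polynomial time. The pivot bounds and the hardness reduction hold however ties are broken.

## 3 One Stochastic Action

We prove Theorem 1. Following Post and Ye [8], we first count the pivots that create deterministic cycles, and then bound the time between them. The new difficulty is that the stochastic action keeps changing the deterministic problem being solved.

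Write $\pi_t$ for the policy at time $t$, $v_t$ for its value, and $\delta_t>0$ for the largest gain. If deterministic actions $a_1,\dots,a_k$ lead from $s$ to $s'$, then

$$\sum_{i=1}^k\gamma^{i-1}\Delta(a_i)=v_t(s)-\sum_{i=1}^k\gamma^{i-1}c(a_i)-\gamma^kv_t(s').\tag{1}$$

We use two elementary observations.

*Counting scales.* Let $X$ be a finite set of positive numbers. Suppose every term of a sequence lies in $[x,\Lambda x]$ for some $x\in X$, and is at most $1-\varepsilon$ times the preceding term. Then the sequence has at most $|X|(1+\varepsilon^{-1}\ln\Lambda)$ terms.

*Layered graphs.* Walks of at most $n$ actions are paths in an acyclic graph whose nodes record the state and the number of steps taken. This graph has at most $mn$ arcs, and using $a$ at step $i$ has length $\gamma^{i-1}c(a)$. Fix a destination, discard the nodes that cannot reach it, and let $D$ be the distance to it. The excess of a path over a shortest path is the sum of the nonnegative *reduced lengths* $\text{length}(e)+D(\text{head}(e))-D(\text{tail}(e))$ of its arcs.

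### 3.1 Counting Cycles

If $\gamma=1$, no policy in the run has a cycle of deterministic actions. Suppose $\gamma<1$. A newly created cycle passes through the state just switched.

Fix a state $s$ and a length $k\le n$. Let $C^*$ be the least discounted cost of a closed deterministic walk of $k$ steps from $s$. Suppose a pivot at $s$ creates a cycle of length $k$ and discounted cost $C$, and put $Y=(1-\gamma^k)v_t(s)$. By (1), $Y-C=\delta_t$ and $Y-C^*\le n\delta_t$. Hence

$$C-C^*\le(1-1/n)(Y-C^*).$$

By Property 1, $Y$ is at most the cost of the previous cycle created with the same $s$ and $k$. So the excesses $C-C^*$ decrease geometrically, and no further such pivot follows an excess of zero. Each excess is a sum of at most $n$ reduced lengths from a fixed list of $mn$. Counting scales gives $O(mn^2\log n)$ creations for each $(s,k)$, and $O(mn^4\log n)$ in all.

Every cycle that is destroyed was either created earlier or was one of at most $n$ initial cycles. The run therefore splits into $O(mn^4\log n)$ *epochs*, in each of which the set of deterministic cycles is constant.

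### 3.2 Bounding an Epoch

During an epoch, the states on deterministic cycles have constant values. We treat them and the goal as terminals, adding the discounted terminal value to the last arc of a walk.

Replace the stochastic action $a^*$ by an action that leads to the goal at cost $q$. At

$$q_t=c(a^*)+\gamma P_{a^*}v_t,$$

the policy $\pi_t$ has the same values and gains in this deterministic problem as in the MDP. By Property 1, $q_t$ is nonincreasing. If there is no stochastic action, take $q_t=0$.

Every policy in the epoch reaches a terminal within $n$ steps. Let $\Psi(\pi,q)$ be the sum, over nonterminal states, of the excess of the policy's walk over the best terminating walk of at most $n$ steps. By (1), $\Psi(\pi_t,q_t)\le n^2\delta_t$. Also by (1), a pivot lowers $\Psi(\cdot,q_t)$ by at least $\delta_t$. With $\varepsilon=n^{-2}$ we obtain

$$\Psi(\pi_{t+1},q_t)\le(1-\varepsilon)\Psi(\pi_t,q_t),\qquad\Psi(\pi_t,q_t)>0.\tag{2}$$

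Each of the at most $n^2$ distances in the layered graph is a minimum of affine functions of $q$ with at most $n+1$ different slopes. There are thus at most $n^3$ breakpoints. Add the first and last values of $q_t$ to these points. The epoch splits into $O(n^3)$ *stretches*, in each of which $q_t$ either equals one of the points or lies strictly between two adjacent points $q^-<q^+$.

For fixed $q$, the number $\Psi(\pi,q)$ is a sum of at most $n^2$ reduced lengths from a list of $mn$. So a stretch with constant $q_t$ has $O(mn^3\log n)$ pivots.

In the other case, $\Psi(\pi,\cdot)$ is affine on $[q^-,q^+]$. Set

$$A_t=\Psi(\pi_t,q^+),\qquad B_t=\Psi(\pi_t,q^-),\qquad\theta_t=\frac{q^+-q_t}{q_t-q^-}.$$

Then $\theta_t$ is positive and nondecreasing, and (2) becomes

$$A_{t+1}+\theta_tB_{t+1}\le(1-\varepsilon)(A_t+\theta_tB_t).$$

It follows that $U_t=A_t/\theta_t+B_t$ satisfies $U_{t+1}\le(1-\varepsilon)U_t$.

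Call $t$ *heavy* if $\theta_tB_t\ge\varepsilon A_t/2$. At a heavy time, $0<B_t\le U_t\le3n^2B_t$. Counting scales for $U_t$ shows that there are $O(mn^3\log n)$ heavy times. At any other time, $A_t>0$ and $A_{t+1}\le(1-\varepsilon/2)A_t$, so at most $O(mn^3\log n)$ such times occur consecutively.

A stretch therefore has $O(m^2n^6\log^2n)$ pivots. Multiplying by the numbers of stretches and epochs proves Theorem 1. ∎

## 4 Two Stochastic Actions

We prove Theorem 2. We first work at $\gamma=1$ with signed costs, following the run only through proper policies. The idea is that a small improvement moves the values of the two stochastic actions far apart, and this movement makes earlier improvements available again.

### 4.1 A Rechargeable Element

There are two *hub* states, $A$ and $B$. An *element* belongs to one of them. It has a threshold $T$ and parameters $(d,g)$, where either $d=1$ and $1<g<4/3$, or $d=6$ and $g=1$. Put $k=3d+2$. Its states are $z_0,\dots,z_k$ and $o_1,\dots,o_d$, and we write $o_0=z_0$. All its actions are deterministic:

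| Action | Transition | Cost |
|---|---|---|
| ladder | $z_j\to z_{j+1}$ and $z_{j+1}\to z_j$ | $-1/6$ |
| entry | $z_k\to$ own hub | $k/6$ |
| exit | $z_0\to$ other hub | $T$ |
| short | $o_i\to o_{i-1}$ | $0$ |
| long | $o_i\to z_{3i+2}$ | $ig-(3i+2)/6$ |

The element is *home* if all the $z_j$ lead to the entry action. A home element is *charged* if all the $o_i$ use long actions, and *spent* if all use short actions. It is *away* if all the $z_j$ lead to the exit and all the $o_i$ use short actions.

Define the element's *push* and *offset* by

$$\varphi=v(\text{own hub})-v(\text{other hub})-T,\qquad u=v(o_d)-v(\text{own hub}).$$

Relative to its own hub, $z_j$ has value $j/6$ if it leads to the entry, and $-\varphi-j/6$ if it leads to the exit. So $u$ equals $dg$ when charged, $0$ when spent, and $-\varphi$ when away.

At home, the exit has gain $\varphi$. The largest other gain is $g$ if the element is charged, and $1/3$ if it is spent. Away, the entry has gain $-\varphi-k/3$, and all other gains are at most $2/3$.

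**Lemma 1** *The following hold even if pivots elsewhere are interleaved and $\varphi$ changes.*

> *(a) While $\varphi\ge20$, a charged or spent element moves to the away configuration. Until it gets there, its largest gain lies in $[\varphi,\varphi+7]$. If it starts charged, its first switches are at $z_0,o_1,\dots,o_d$, in that order.*
>
> *(b) While $\varphi\le-20$, an away element moves to the charged configuration. Until it gets there, its largest gain lies in $[-\varphi-7,-\varphi]$.*

*Throughout these moves $u\in\{0,dg,-\varphi\}$, and in (b) $u\in\{dg,-\varphi\}$.*

*Proof.* (a) The exit is selected first. If the element was charged, $o_1,\dots,o_d$ then take their short actions in order. Their gains $\varphi+ig$ exceed the gain $\varphi+1/3$ of $z_1\to z_0$. Finally $z_1,\dots,z_k$ turn toward $z_0$, with gains $\varphi+j/3$.

(b) The states $z_k,\dots,z_0$ return in order, with gains $-\varphi-j/3$. Just after $z_{3i+2}$ returns, the long action of $o_i$ has gain $-\varphi-ig$. This exceeds the gain $-\varphi-i-1/3$ of the next ladder state, so it is selected at once. It is not reversed, since the gain of the short action is subsequently at most $g$.

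In both cases, the actions not mentioned have gain at most $g$. ∎

### 4.2 The Recursion

Let $R=1000$, $\omega_0=1$ and $\omega_i=R^{3i}\omega_{i-1}$. Level $i$, for $1\le i\le r$, has three elements, each with a weight $w$.

* Two belong to $A$. They have $d=1$, threshold $R^{3i+1}$ and weight $\omega_i/g$. The first has $g=1+1/(2i+2)$, and the second has $g=1+1/(2i+3)$.
* One belongs to $B$. It has $d=6$, $g=1$, threshold $R^{3i-1}$ and weight $\omega_i/3$.

One plus the total weight of the levels below $i$ is at most $3\omega_{i-1}$.

Each hub has a single stochastic action. Its outcomes are the goal and the states $o_d$ of its own elements, with probabilities proportional to $1$ and to the weights $w$. Its cost is $-\sum wdg/(1+\sum w)$, where the sums are over its own elements. The hub equations imply that $\theta=v(A)-v(B)$ satisfies

$$\theta=\sum_{\text{elements of }A}w(u-dg)-\sum_{\text{elements of }B}w(u-dg).\tag{3}$$

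A level whose elements are all charged, or all spent, contributes zero to (3).

**Lemma 2** *Suppose levels $1,\dots,i$ are charged, and each higher level is entirely charged or entirely spent. Then the rule makes at least $2^i-1$ pivots, all in levels $1,\dots,i$, after which these levels are spent.*

*Proof.* The case $i=0$ is trivial. By induction, the levels below $i$ become spent. We show that the next four steps spend level $i$ and recharge all lower levels. A second application of the induction hypothesis then finishes the proof.

*Step 1.* Since $\theta=0$, the largest gain belongs to the first $A$-element of level $i$, which becomes spent. As the lower $B$-elements move away, (3) reads

$$-\theta\Big(1+\sum w\Big)=\omega_i+\sum wT,$$

where the sums are over those whose $o_d$ leads to the exit. Thus $-\theta\ge R^{3i}/3$, and every $B$-element of level at most $i$ has push at least 20.

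Thresholds of different levels differ by more than 7. By Lemma 1, the lower $B$-elements go away in increasing order of level. Next, the $B$-element of level $i$ switches $z_0,o_1,\dots,o_6$.

*Step 2.* The last switch changes the push $\varphi$ of that element. Put

$$S=1+\sum w,\qquad E=SR^{3i-1}-\sum wT,$$

summing over the lower $B$-elements. Then $S\le3\omega_i/R^3$ and $0<E\le3\omega_i/R$. Solving (3) gives

$$\varphi=-\frac{\omega_i+E}{\omega_i/3+S}\in(-3.1,-2.9).$$

The action $z_0\to z_1$ has gain $-\varphi$, and the long action of $o_j$ has gain $-\varphi-j$. The lower $B$-elements still have positive push, and all home elements have negative push. Every other gain is therefore below $4/3$. So $z_0$ returns, and the element is spent.

*Step 3.* Level $i$ now contributes $+\omega_i$ to (3). Whatever offsets in $\{0,dg,-\varphi\}$ the lower elements have, (3) takes the form

$$\theta S'=\omega_i+E',\qquad1\le S'\le3\omega_{i-1},\qquad|E'|\le\omega_i/R.$$

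Here $S'-1$ is the total weight of the elements whose $o_d$ leads to the exit. The bound on $E'$ holds because each lower element contributes at most $w(T+6)$ in absolute value, and $T\le R^{3i-2}$.

Hence $\theta\ge R^{3i}/4$. By Lemma 1, the lower $B$-elements return charged and the lower $A$-elements go away. Until they finish, their gains exceed all gains in levels $i$ and above. When they finish, $S'\ge\omega_{i-1}$, so $\theta\le2R^{3i}<R^{3i+1}$. The largest gain now belongs to the second $A$-element of level $i$, which becomes spent.

*Step 4.* It remains to return the lower $A$-elements. During their return, (3) reads

$$\theta=\sum w(T-g-\theta),\tag{4}$$

summed over those whose $o_1$ leads to the exit. In particular $\theta\ge0$, so the $B$-elements have negative push.

Let $l$ be the highest level with an element that has not finished returning, and assume inductively that the $A$-elements below $l$ are still away. We claim that $\theta\le R^{3l+1}-20$. Otherwise (4) gives

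$$40\omega_l\ \ge\ \theta+\sum_{\text{levels}<l}w(\theta-T)\ \ge\ \omega_{l-1}R^{3l+1}/2=500\omega_l,$$

a contradiction. So Lemma 1(b) applies to level $l$. Its largest gain is at least 13, and it exceeds the entry gains of all lower levels. The levels therefore return charged, in decreasing order. ∎

Start with every element charged. Lemma 2 gives at least $2^r-1$ pivots, and all the policies involved are proper. By Property 3, the same holds for some $\gamma<1$ with polynomially many bits. For this $\gamma$, apply Property 2 with $f=-C$ on the ordinary states. Every cost increases by at least $C(1-\gamma)$, so a large $C$ makes all costs positive. This proves Theorem 2. ∎

## 5 Eight Actions with Few Outcomes

We prove Theorem 3. A counter can no longer have an outcome for each of its digits, so we store it in the length of a deterministic path. Four blocks take turns rewriting their paths. Copies of a circuit that feed each other also appear in [4]. Here the gates use only deterministic actions, and the counter that they compute drives the clock.

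### 5.1 Networks That Count

A *network* has cells $1,\dots,M$, with the *logic* cells listed before the *counter* cells. There is at least one of each kind. Cell $i$ has a nonempty set $I(i)$ of logic cells as inputs. Starting from given bits $z^0$, the network sets $z_i^{k+1}$ to the NAND of the bits $z_{i'}^k$ with $i'\in I(i)$.

The counter cells have positive integer weights $W_i$, with total $W$. The network *counts to $T$* if

$$\sum_{\text{counter cells}}W_iz_i^k=W-\lfloor k/2\rfloor\qquad(0\le k\le2T+1).$$

To build such networks, take a map $F$ on bit vectors and a starting vector $\xi$. Write each output bit of $F$, and its complement, in disjunctive normal form. A constant can be written using a variable and its negation.

Make a logic cell for each term, whose inputs are the term's literals. Make a logic cell for each literal, whose inputs are the terms of its formula. Initialize the literal cells to their values at $\xi$, and the term cells to their negated values at $\xi$. By induction, at step $k$ the literal cells describe $F^{\lceil k/2\rceil}(\xi)$, and the term cells hold the negated terms at $F^{\lfloor k/2\rfloor}(\xi)$.

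Suppose a weighted sum of some coordinates of $F^k(\xi)$ equals $k$ for all $k\le T$. Add a counter cell for each of these coordinates, wired and initialized like a term with one literal. The resulting network counts to $T$.

We also allow each input $i'\in I(i)$ to carry a *surcharge* $\sigma(i,i')\in\{0,1/4\}$. Surcharges are zero unless specified.

### 5.2 The Blocks

Fix a network that counts to $T$. Set

$$K=20M,\qquad L_i=20K+10i,\qquad\eta=\frac1{W+1},\qquad\rho=\frac\eta{2K}.$$

Thus $L_M=20.5K$ and $\rho\le1/160$. Let $w_i=1$ for a logic cell and $w_i=\eta W_i$ for a counter cell. For a small $\lambda>0$, put

$$\Omega=\frac{(1-\lambda)\eta}{4\lambda(4+\rho)},\qquad\kappa=\frac{5.5}{4\Omega}.$$

There are four blocks, $j=0,1,2,3$, indexed modulo 4. Each has a hub $h$, a mixer $u$, states $\alpha$ and $\beta$, and states $x_i,y_i$ for each cell. The hub and the mixer have one action each, and these are the eight stochastic actions.

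* The hub goes to the goal with probability $\lambda$. It divides the remaining probability among $y_M,\alpha,\beta$ in the ratio $1:3:\rho$. Its cost is $-\lambda\Omega(4W+j)$.
* The mixer goes to the hub of block $j+1$ with probability $\kappa$, and otherwise to its own hub. Its cost is $-3\kappa\Omega$.

The *base* $b_i$ of a logic cell is $u$. The base of the first counter cell is $h$, and the base of each later counter cell is $y_{i-1}$. The deterministic actions of block $j$ are as follows.

| State | Action | Successor | Local cost |
|---|---|---|---|
| $\alpha,\beta$ | home | $h$ | $0$ |
| $\alpha$ | exit | $h$ in block $j+1$ | $-3K$ |
| $\beta$ | exit | $h$ in block $j+3$ | $-100K/\rho$ |
| $y_i$ | direct | $b_i$ | $w_i$ |
| $y_i$ | indirect | $x_i$ | $0$ |
| $y_i$ | exit | $h$ in block $j+2$ | $-L_i$ |
| $x_i$ | home | $b_i$ | $0$ |
| $x_i$ | exit reading $i'\in I(i)$ | $y_{i'}$ in block $j+2$ | $-L_i+5-w_i+\sigma(i,i')$ |

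An exit to block $j+d$ costs its local cost plus $d\Omega$. The other deterministic actions cost their local costs.

These costs can be made positive. We use the following result of [1]: if a proper policy exists, and every improper policy has infinite cost from some state, then Bellman's equation has a finite solution. Here an improper policy must contain a deterministic cycle, and every such cycle uses an exit. For small $\lambda$, the cycle has positive cost even after all costs are reduced by one. Let $f$ solve Bellman's equation for these reduced costs, which can be done by linear programming. Property 2 then gives equivalent costs that are all at least one. We continue to calculate with the signed costs, at $\gamma=1$.

A cell is *home* if neither of its states uses an exit. A home cell *shows* 1 if $y_i$ uses its direct action, and 0 otherwise. So $v(y_i)-v(b_i)$ is $w_i$ times the bit shown.

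### 5.3 Local Values

The run will proceed in rounds $t=3,4,\dots$. In round $t$, block $j$ has the *date* $\tau\in\{t-3,\dots,t\}$ congruent to $j$ modulo 4. Its *age* is $t-\tau$, and its *local values* are $\hat v=v+\tau\Omega$.

An exit from block $j$ to block $j+d$ is *open* if block $j$ has age at least $d$, and *closed* otherwise. Internal deterministic actions and open exits have gain

$$\hat v(\text{state})-\text{local cost}-\hat v(\text{successor}).$$

For a closed exit, the gain is this expression minus $4\Omega$.

Put $\ell_\tau=\eta(W-\lfloor\tau/4\rfloor)$, which lies in $[0,1)$ for $0\le\tau\le4T+3$. This is the length of the path from $y_M$ to $h$ when the cells are home and show $z^{\lfloor\tau/2\rfloor}$. Substituting the costs, the hub equation becomes

$$\hat v(h)=\frac{1-\lambda}{4+\rho}\Big(\hat v(y_M)-\ell_\tau+3\hat v(\alpha)+\rho\hat v(\beta)\Big).\tag{5}$$

If the block uses no exit and shows $z^{\lfloor\tau/2\rfloor}$, then $\hat v(h)=0$ exactly. In every other case below, some outcome of the hub leads deterministically to the hub of a younger block. By induction on age, the local values converge as $\lambda\to0$, and the limit $H$ of $\hat v(h)$ is determined by

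$$(\hat v(y_M)-\ell_\tau-H)+3(\hat v(\alpha)-H)+\rho(\hat v(\beta)-H)=0.\tag{6}$$

The next block has date $\tau-3$ if the age is zero, and date $\tau+1$ otherwise. Hence the mixer has limiting local value

$$H\ \text{ at age }0,\qquad H-5.5\ \text{ at ages }1,2,3.\tag{7}$$

In the next subsection all values and gains are these limits. Closed exits have gain tending to $-\infty$, so we can ignore them. Strict comparisons of limits hold for all small $\lambda$, and by Property 3 such a $\lambda$ needs only polynomially many bits.

### 5.4 One Round

Call a policy *ready for round $t$* if it has the following form.

* In the blocks of ages 0, 1 and 2, the cells are home and show $z^{\lfloor\tau/2\rfloor}$.
* In the block of age 3, every $y_i$ exits, and every $x_i$ reads an input that minimizes its bit plus its surcharge.
* Every $\beta$ is home. Every $\alpha$ is home except the one of age 2, which exits.

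**Lemma 3** *Let $3\le t\le4T+2$. From a policy ready for round $t$, the rule reaches a policy ready for round $t+1$. On the way, each $x_i$ of age 2 selects an input minimizing bit plus surcharge, and no other reading action is selected.*

*Proof.* Write $H_k$ for the local hub value at age $k$, and $\ell$ for $\ell_\tau$ in the block being discussed. By (5) and (6), initially

$$H_0=H_1=0,\qquad H_2=-3K,\qquad H_3=-L_M-\ell.$$

Gains at age 0 are at most 1. At age 1, the exit of $\alpha$ has gain $3K$, and the other gains are at most 1. Gains at age 2 are at most $18K$.

For a cell that reads, let $\mu_i$ be the least value of bit plus surcharge among its inputs. Then $\mu_i\in[0,1/4]$ if some input is 0, and $\mu_i\in[1,5/4]$ otherwise. The cells of age 3 read from age 1, so by (7) they have

$$\hat v(y_i)=-L_i,\qquad\hat v(x_i)=-L_i-w_i+\mu_i-\tfrac12.\tag{8}$$

The round has six stages.

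*Stage 1: $\beta$ of age 3 exits.* Its gain is $100K/\rho+H_3>18K$. The other gains in its block are at most $K$. Afterwards (6) gives

$$H_3=-\frac{L_M+\ell+100K}{1+\rho}<-119K.$$

*Stage 2: the cells of age 3 return.* The hub value is unchanged until $y_M$ moves. Consider a cell whose base is $u$, $h$, or a state that has already returned. By (8), the direct action of $y_i$ and the home action of $x_i$ have gains

$$G_i=-L_i-w_i-\hat v(b_i)\qquad\text{and}\qquad G_i+\mu_i-\tfrac12.$$

Both exceed $90K$. If some input is 0, then $y_i$ moves before $x_i$ and takes its direct action. If all inputs are 1, then $x_i$ moves first. In that case the indirect action of $y_i$ has gain $G_i+w_i$ and is preferred. Either way, the cell ends up showing the NAND of its inputs.

All these gains lie in $-L_i-\hat v(b_i)+[-1.5,0.75]$. Among the cells under consideration, $\hat v(b_i)$ is nondecreasing in $i$, while $L_i$ increases by 10 at each step. The other actions in the block have gain at most $1.5$. So the cells return in the order $1,\dots,M$.

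When $y_M$ returns, the counter path has its new length $\ell-\eta$, because the block now shows $z^{\lfloor(t+1)/2\rfloor}$. By (6),

$$H_3=\hat v(\beta)-\eta/\rho=\hat v(\beta)-2K.$$

If $x_M$ has not yet returned, its gain has only increased, and it returns next. From then until Stage 6, the home action of $\beta$ has gain $2K$, and every other gain in this block is at most 1. In particular, the other exits have negative gain, since $H_3<-100K/\rho$.

*Stage 3: the cells of age 2 exit.* Their destination has age 0, where the hub has local value zero and the local value of a logic state $y_{i'}$ is its bit. So the exit of $y_i$ has gain in $\hat v(b_i)+L_i+[0,1]$, and the best exit of $x_i$ has gain in $\hat v(b_i)+L_i+[-6.25,-4]$. These gains put the states in the order

$$y_M,\ x_M,\ y_{M-1},\ x_{M-1},\ \dots,\ y_1,\ x_1.$$

The first gain exceeds $17K$. After that pivot, (6) gives

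$$H_2=-(L_M+\ell+9K)/4\in(-8K,-7K),$$

and the later pivots do not change it. Their gains exceed $11K$. The home action of $\alpha$ has gain $-3K-H_2\in(4K,5K)$, so it waits. A state that has exited has negative gain on every internal action. Thus all the cells exit, and they have

$$\hat v(y_i)=-L_i,\qquad\hat v(x_i)=-L_i+5-w_i+\mu_i.$$

*Stage 4: $\alpha$ of age 2 returns.* Its gain exceeds $4K$ and is now the largest. Afterwards $H_2=-L_M-\ell$, and every gain in this block is at most $10M+3\le K$. This bound persists through Stage 5.

*Stage 5: $\alpha$ of age 1 exits.* Its gain is $3K$. Afterwards $H_1=-3K$, and the gains in this block are at most 1.

*Stage 6: $\beta$ of age 3 returns.* Its gain $2K$ is now the largest.

The block of age 3 now uses no exit and shows the bits for date $t+1$. The other blocks also have the form required at their next ages. So the policy is ready for round $t+1$. ∎

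### 5.5 Proof of Theorem 3

We start from a policy ready for round 3, and first take $\gamma=1$.

*Part (a).* Use a carry-save counter with bits $d_i,e_i$ for $0\le i<r$, initially zero. Its update is

$$d_i'=d_i\oplus e_i,\qquad e_0'=1,\qquad e_{i+1}'=d_i\wedge e_i\quad(i<r-1).$$

The sum $\sum_i2^i(d_i+e_i)$ increases by one whenever it is below $2^r$. This gives a network with $O(r)$ cells and connections that counts to $2^r$. By Lemma 3, the run has at least $4\cdot2^r$ rounds.

*Part (b).* The problem is in PSPACE because the rule can be simulated one policy at a time.

For hardness, fix a deterministic polynomial-space machine that decides a PSPACE-complete language. Encode its configurations so that one step has polynomial-size disjunctive normal forms. Include a bit $acc$ that becomes 1 on acceptance and stays 1. Run an ordinary $r$-bit binary counter beside the machine; its update also has polynomial-size normal forms. Choose a polynomial $r$ such that the machine halts and sets $acc$ within $T=2^r-1$ steps. The resulting network counts to $T=W$.

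Add a logic cell whose inputs are the literals $acc$ and $\neg acc$, with surcharge $1/4$ on $\neg acc$. Let $a^\circ$ be the action by which this cell in block 1 reads $\neg acc$ in block 3. By Lemma 3, $a^\circ$ is selected during rounds $3,\dots,4T+2$ exactly when the machine accepts. It remains to show that it is never selected later if the machine rejects.

Keep the dates of round $4T+3$ for the rest of the run. All four blocks have $\ell_\tau=0$. Put $E=200K/\rho$. In the block of age $k$, assign the local value $-(k+1)E-6$ to the mixer and the logic cells, and $-(k+1)E$ to the other states.

For small $\lambda$, no action has positive gain with respect to this assignment. For hubs this follows from (5), and for mixers from (7). Internal deterministic actions have nonnegative costs and join states with equal assignments. Open exits lead to younger blocks and have local cost at least $-E/2$, while closed exits have the extra term $-4\Omega$.

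The assignment is therefore a lower bound on the local values of every proper policy. Property 1 gives an upper bound. So all later local values stay bounded as $\lambda\to0$, and no closed exit is ever selected.

Block 3 has age zero, so all its exits are closed and it remains home. If the machine rejects, the cell $acc$ in this block shows 0. It continues to do so, because its direct action has negative gain. Reading $acc$ is then always better than $a^\circ$ by at least $1/4$, and $a^\circ$ is never selected.

*Discounting.* Take the version with positive costs, and choose $\gamma<1$ by Property 3. While some undiscounted gain is positive, every discounted pivot is a legal undiscounted pivot. Once none is positive, only actions of undiscounted gain zero can be selected. These preserve properness and the undiscounted values. In the rejecting case $a^\circ$ has undiscounted gain at most $-1/4$ at these values, so it is not among them. Both parts therefore carry over. ∎

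## 6 Discussion

For discounted MDPs, Dantzig's rule is strongly polynomial with one stochastic action and can be exponential with two. No bound of the form $f(k)(n+m)^{f(k)}$ holds in terms of the number $k$ of stochastic transitions.

These results give a worst-case reason for the compression proposed in [6]. For the undiscounted instances of Theorem 3, nine backward shortest path searches produce the full compressed MDP, which has bounded size. Dantzig's rule spends exponential time on the same instances, because it keeps postponing small deterministic improvements, and those postponed improvements act as memory. Our lower bounds concern Dantzig's rule on the original MDP and do not apply to the planner of [6].

Small probabilities are necessary in the discounted lower bounds. Scherrer [9] bounds the number of pivots by a polynomial in $n$, $m$, the expected time spent in transient states, and the inverse visit frequencies of recurrent states. With $k$ stochastic actions whose nonzero probabilities are at least $p$, the last two quantities are at most $n^{O(1)}p^{-k}$.

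Two finer thresholds remain open. Theorem 2 uses both discounting and many outcomes. If $\gamma=1$ with positive costs, or if the number of outcomes is bounded, we do not know the behavior of the rule with two to seven stochastic actions.
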